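\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Low-Order Approximation of Choquet and Sugeno Integrals:\\
The Case of Independent Uniform Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much accuracy can be lost when a Choquet or Sugeno integral is replaced by a model in which at most $k$ criteria interact. We measure the root mean square error for criteria that are independent and uniform on $[0,1]$, as they are when independent continuous features are replaced by their quantiles. Whatever the number of criteria, every Choquet integral is within $1/(2\sqrt{(k+1)(k+2)})$ of the Choquet integral of a $k$-additive set function, which need not be monotone or normalized. This follows from an exact identity for the contributions of the different interaction orders, and the rate $1/k$ is optimal. If the set function is required to be a capacity, the worst-case error is of order $1/\log k$ instead. The same order holds for the Sugeno integral with $k$-maxitive capacities. Thus, monotonicity constraints raise the order needed for error $\varepsilon$ from $\Theta(1/\varepsilon)$ to $2^{\Theta(1/\varepsilon)}$. Under the same distribution, a Choquet integral on $m$ criteria can be learned to any fixed accuracy from $O(\log m)$ examples with bounded, unbiased labels. We also give a weaker bound for a class of dependent criteria, and show that no such bound holds under arbitrary dependence.
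\end{abstract}

\section{Introduction}

Machine learning models based on the Choquet or the Sugeno integral aggregate $m$ local utilities by means of a capacity. Since a capacity has $2^m-2$ free values, one usually restricts the order of interaction between the criteria. For the Choquet integral, this leads to $k$-additive capacities \cite{grabisch,tehrani}, and for the Sugeno integral to $k$-maxitive ones \cite{brabant}.

Our starting point is the work of Abbaszadeh and H\"ullermeier \cite{source}, who replace each feature by its quantile and aggregate the quantiles with a $k$-maxitive Sugeno integral. They recall that very small orders tend to be enough for the Choquet integral, and they ask what guarantees that a suitable $k$ exists in the maxitive case. Their stability theorem provides a $k$ that depends on the capacity and may equal $m$. They also show that the VC dimension of the unrestricted classifier is exponential in $m$. One might therefore suspect that low orders succeed only for special capacities.

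In this paper, we show that they succeed for \emph{every} capacity, in the following sense. Let the criteria be independent and uniform on $[0,1]$, and fix a tolerance $\varepsilon$ for the root mean square error. Then the required order is bounded in terms of $\varepsilon$ alone. We determine its worst-case growth:
\begin{center}
\begin{tabular}{llcc}
\hline
integral & approximating model & error at order $k$ & order for error $\varepsilon$\\
\hline
Choquet & $k$-additive set function & $\Theta(1/k)$ & $\Theta(1/\varepsilon)$\\
Choquet & $k$-additive capacity & $\Theta(1/\log k)$ & $2^{\Theta(1/\varepsilon)}$\\
Sugeno & $k$-maxitive capacity & $\Theta(1/\log k)$ & $2^{\Theta(1/\varepsilon)}$\\
\hline
\end{tabular}
\end{center}
The first row is our main result, and it rests on an exact identity (Theorem~\ref{thm:identity}). In all three rows, the target is monotone. The first two show that insisting on a monotone \emph{approximation} costs exponentially in the order. The rate in the last two rows is already attained by capacities that ignore all but $k$ criteria.

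The closest earlier work is that of Marichal and Mathonet \cite{marichal}. Continuing the work of Hammer and Holzman \cite{hammer} on the discrete cube, they give a formula for the best $k$-additive approximation of a Choquet integral in the norm used here. We bound the error of this approximation, and we know of no earlier bound that tends to zero uniformly in $m$. On the discrete cube, the corresponding bound on the degree grows like $\sqrt m$ \cite{bshouty}. Austin \cite{austin}, extending Friedgut's junta theorem \cite{friedgut}, showed that a function on $[0,1]^m$ that is Lipschitz for the maximum norm is close to a function of boundedly many coordinates. This covers both integrals, but the approximation is not itself an integral of either kind. Our upper bounds for the last two rows refine the hypercontractive argument of \cite{talagrand,friedgut}. Our lower bounds use the tribes function of Ben-Or and Linial \cite{benor}.

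In the next section, we fix the notation and state the rates formally. Section~\ref{sec:additive} proves the identity and derives the bounds for $k$-additive set functions. Section~\ref{sec:reduction} treats approximation by capacities, and Section~\ref{sec:learning} combines the two in a learning algorithm. We conclude in Section~\ref{sec:conclusion}. The lower bounds are proved in Appendix~\ref{app:lower}.

\section{The Choquet and the Sugeno Integral}
\label{sec:integrals}

A \emph{set function} is any map $v:2^{[m]}\to\mathbb{R}$, where $[m]=\{1,\dots,m\}$. We allow $v(\emptyset)\neq0$, which amounts to an intercept. A \emph{capacity} is a set function $\mu$ that is monotone with respect to inclusion and satisfies $\mu(\emptyset)=0$ and $\mu([m])=1$. We write $\I(\cdot)$ for the indicator function.

\subsection{Definition of the Integrals}

For $\vec u\in[0,1]^m$ and $p\in[0,1]$, consider the level set $Z_p=\{i \mid u_i>1-p\}$. The Choquet integral of a set function $v$ and the Sugeno integral of a capacity $\mu$ are
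\begin{align}
C_v(\vec u)&=\int_0^1 v(Z_p)\,dp\,,\label{eq:choquet}\\
S_\mu(\vec u)&=\bigvee_{A\subseteq[m]}\Big(\mu(A)\wedge\bigwedge_{i\in A}u_i\Big)
=\int_0^1\I\big(\mu(Z_p)>1-p\big)\,dp\,.\label{eq:sugeno}
\end{align}
The last equality holds because $S_\mu(\vec u)>1-p$ if and only if $\mu(Z_p)>1-p$.

Except in Section~\ref{sec:dependent}, the vector $\vec u$ is \emph{uniformly distributed on $[0,1]^m$}. We write $\langle F,G\rangle=\E[F(\vec u)G(\vec u)]$ and $\|F\|^2=\langle F,F\rangle$. The set $Z_p$ contains each criterion independently with probability $p$, and we abbreviate $\E_p v=\E\,v(Z_p)$.

\subsection{Models of Order $k$}

The set functions $z_A(X)=\I(A\subseteq X)$, for $A\subseteq[m]$, form a basis of the space of set functions. Let $V_k$ be the span of those with $|A|\le k$. Its elements are called \emph{$k$-additive}. Since $C_{z_A}(\vec u)=\min_{i\in A}u_i$, with the empty minimum equal to $1$, their Choquet integrals are the linear combinations of minima of at most $k$ criteria. The function $C_v$ is continuous and takes the value $v(X)$ at the indicator vector of $X$. Hence $\|C_v\|=0$ only if $v=0$.

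A capacity $\nu$ is \emph{$k$-maxitive} if $\nu(X)=\max\{\nu(A)\mid A\subseteq X,\ |A|\le k\}$ for all $X$. In this case, the maximum in \eqref{eq:sugeno} is attained at a set of size at most $k$. We say that $v$ \emph{depends only on} $J\subseteq[m]$ if $v(X)=v(X\cap J)$ for all $X$. A capacity that depends only on $k$ criteria is both $k$-additive and $k$-maxitive.

The marginal contribution of criterion $i$ is $\partial_i v(X)=v(X\cup\{i\})-v(X\setminus\{i\})$. We will use the classical formula (see \cite{owen})
\begin{equation}\label{eq:russo}
\frac{d}{dp}\,\E_p v=\sum_{i=1}^m\E_p\,\partial_i v\,,
\end{equation}
both sides of which equal $|A|\,p^{|A|-1}$ for $v=z_A$.

We are interested in the worst-case errors
\begin{align*}
\varepsilon_{\mathrm{set}}(k)&=\sup_{m,\mu}\ \inf\big\{\|C_\mu-C_v\| \;\big|\; v\in V_k\big\}\,,\\
\varepsilon_{\mathrm{add}}(k)&=\sup_{m,\mu}\ \inf\big\{\|C_\mu-C_\nu\| \;\big|\; \nu\text{ is a $k$-additive capacity}\big\}\,,\\
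\varepsilon_{\mathrm{max}}(k)&=\sup_{m,\mu}\ \inf\big\{\|S_\mu-S_\nu\| \;\big|\; \nu\text{ is a $k$-maxitive capacity}\big\}\,,
\end{align*}
where the suprema range over all $m$ and all capacities $\mu$ on $[m]$.

\begin{theorem}\label{thm:main}
For independent uniform criteria, there is an absolute constant $c>0$ such that, for all $k\ge2$,
\[
\frac ck\le\varepsilon_{\mathrm{set}}(k)\le\frac{1}{2\sqrt{(k+1)(k+2)}}\,,\qquad
\frac{c}{\ln k}\le\varepsilon_{\mathrm{add}}(k)\le\frac{12}{\ln k}\,,\qquad
\frac{c}{\ln k}\le\varepsilon_{\mathrm{max}}(k)\le\frac{12}{\ln k}\,.
\]
\end{theorem}

The upper bounds are proved in Theorems~\ref{thm:upper} and~\ref{thm:junta}, and the lower bounds in Theorem~\ref{thm:lower}.

\section{The $k$-additive Choquet Integral}
\label{sec:additive}

We equip the set functions with the inner product $\langle C_v,C_w\rangle$. Let $W_0=V_0$, and let $W_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$. Every set function has a unique decomposition
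\[
v=v_0+v_1+\dots+v_m\,,\qquad v_j\in W_j\,.
\]
The best $k$-additive approximation of $v$ is $P_kv=v_0+\dots+v_k$. Thus, $\|C_{v_j}\|^2$ is the decrease in squared error obtained by raising the order from $j-1$ to $j$.

\subsection{An Identity for the Interaction Orders}

We will compute a weighted sum of these decreases. The result is expressed by the symmetric bilinear form
\[
\cE(v,w)=\sum_{i=1}^m\int_0^1p(1-p)\,\E_p[\partial_iv\cdot\partial_iw]\,dp\,.
\]

\begin{theorem}\label{thm:identity}
For independent uniform criteria and every set function $v$,
\[
\sum_{j=1}^m j(j+1)\,\|C_{v_j}\|^2=\cE(v,v)\,.
\]
\end{theorem}

For example, let $m=2$ and $C_v(\vec u)=u_1\wedge u_2$. Then $\|C_{v_1}\|^2=1/24$, $\|C_{v_2}\|^2=1/72$, and $\cE(v,v)=1/6=2/24+6/72$.

As in the theory of classical orthogonal polynomials, we look for a self-adjoint operator that preserves the spaces $V_k$. Define linear operators $N$ and $D$ by
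\begin{equation}\label{eq:N}
Nz_A=|A|(|A|+1)\,z_A-|A|\sum_{i\in A}z_{A\setminus\{i\}}\,,\qquad Dz_A=|A|\,z_A\,.
\end{equation}
The operator $N$ turns out to be self-adjoint for a second inner product as well, namely
\[
(v,w)=\int_0^1\E_p[vw]\,dp\,,\qquad |v|^2=(v,v)\,.
\]
This inner product averages over a random subset whose size is uniform on $\{0,\dots,m\}$. We will need it in Section~\ref{sec:dependent}.

\begin{lemma}\label{lem:N}
For all set functions $v$ and $w$,
\begin{align}
\langle C_{Nv},C_w\rangle&=\cE(v,w)\,,\label{eq:N1}\\
(Nv,w)&=\int_0^1\frac{1-p}{p}\,\E_p[Dv\cdot Dw]\,dp\,.\label{eq:N2}
\end{align}
\end{lemma}

\begin{proof}
By bilinearity, it suffices to take $v=z_A$ and $w=z_B$. Put $a=|A|$, $b=|B|$, $t=|A\cap B|$, and $r=|A\cup B|=a+b-t$. For $p<q$, the event that $A\subseteq Z_p$ and $B\subseteq Z_q$ has probability $p^aq^{r-a}$. Integrating over $p<q$, and treating $q<p$ in the same way, we obtain
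\begin{equation}\label{eq:gram}
\langle C_{z_A},C_{z_B}\rangle=\frac1{r+2}\left(\frac1{a+1}+\frac1{b+1}\right).
\end{equation}

If $a=0$, both sides of \eqref{eq:N1} and \eqref{eq:N2} vanish, so let $a\ge1$. The set $(A\setminus\{i\})\cup B$ has size $r$ for $t$ elements $i\in A$, and size $r-1$ for the other $a-t$. By \eqref{eq:N} and \eqref{eq:gram},
\begin{align*}
\langle C_{Nz_A},C_{z_B}\rangle
&=\frac{a(a+b+2)}{(b+1)(r+2)}-\frac{a+b+1}{b+1}\left(\frac{t}{r+2}+\frac{a-t}{r+1}\right)\\
&=\frac{a(r+1)-(a+b+1)(a-t)}{(b+1)(r+1)(r+2)}
=\frac{t}{(r+1)(r+2)}\,.
\end{align*}
The product $\partial_iz_A\cdot\partial_iz_B$ equals $z_{(A\cup B)\setminus\{i\}}$ if $i\in A\cap B$, and vanishes otherwise. Hence
\[
\cE(z_A,z_B)=t\int_0^1p^r(1-p)\,dp=\frac{t}{(r+1)(r+2)}\,,
\]
which proves \eqref{eq:N1}. Likewise, $(z_A,z_B)=1/(r+1)$ gives
\[
(Nz_A,z_B)=\frac{a(a+1)}{r+1}-a\left(\frac t{r+1}+\frac{a-t}{r}\right)=\frac{ab}{r(r+1)}
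=ab\int_0^1(1-p)\,p^{r-1}\,dp\,,
\]
which is \eqref{eq:N2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
By \eqref{eq:N1}, the operator $N$ is self-adjoint for $\langle C_v,C_w\rangle$. It preserves $V_j$ and $V_{j-1}$, so it preserves $W_j$. For $w\in W_j$ with $j\ge1$, the set function $Nw-j(j+1)w$ therefore lies in $W_j$. By \eqref{eq:N}, it also lies in $V_{j-1}$, so it is zero. Since $N$ vanishes on $W_0$, we have
\begin{equation}\label{eq:eigen}
Nw=j(j+1)\,w\qquad\text{for all } w\in W_j \text{ and } j\ge0\,.
\end{equation}
It follows that $\cE(v,v)=\langle C_{Nv},C_v\rangle=\sum_jj(j+1)\|C_{v_j}\|^2$.
\end{proof}

\subsection{The Approximation Error}

The marginal contributions of a capacity add up to $1$ along every maximal chain of subsets. This bounds $\cE(\mu,\mu)$ independently of $m$.

\begin{theorem}\label{thm:upper}
For independent uniform criteria, every capacity $\mu$ and every $k\ge0$,
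\[
\|C_\mu-C_{P_k\mu}\|^2\le\frac{\cE(\mu,\mu)}{(k+1)(k+2)}\le\frac{1}{4(k+1)(k+2)}\,.
\]
\end{theorem}

\begin{proof}
The left-hand side equals $\sum_{j>k}\|C_{\mu_j}\|^2$, so the first inequality follows from Theorem~\ref{thm:identity}. Since $0\le\partial_i\mu\le1$ and $p(1-p)\le1/4$, formula \eqref{eq:russo} yields
\[
\cE(\mu,\mu)\le\frac14\int_0^1\sum_{i=1}^m\E_p\,\partial_i\mu\,dp=\frac{\mu([m])-\mu(\emptyset)}4=\frac14\,.\qedhere
\]
\end{proof}

For $k=2$ and $k=3$, the root mean square error is thus below $0.145$ and $0.112$, respectively, for any capacity on any number of criteria. For threshold classifiers, Chebyshev's inequality gives the following bound outside a margin.

\begin{corollary}
For independent uniform criteria, every capacity $\mu$, threshold $\beta$ and margin $\rho>0$,
\[
\Prob\Big(\I(C_{P_k\mu}\ge\beta)\ne\I(C_\mu\ge\beta)\ \text{ and }\ |C_\mu-\beta|\ge\rho\Big)\le\frac1{4\rho^2(k+1)(k+2)}\,.
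\]
\end{corollary}

\subsection{Dependent Criteria}
\label{sec:dependent}

The set function $P_k\mu$ is also close to $\mu$ itself. As a consequence, the same approximation remains accurate for a class of dependent, non-uniform criteria.

\begin{theorem}\label{thm:dependent}
Let $\mu$ be a capacity, let $k\ge0$, and put $\lambda=\sqrt{(k+1)(k+2)}$. Then $|\mu-P_k\mu|^2\le2/\lambda$. Moreover, suppose that, conditionally on some latent variable, $u_1,\dots,u_m$ are independent and identically distributed with a density that is at least $\gamma>0$ throughout $[0,1]$. Then
\[
\E\big(C_\mu(\vec u)-C_{P_k\mu}(\vec u)\big)^2\le\frac{2}{\gamma\lambda}\,.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:N2}, $N$ is self-adjoint for $(\cdot,\cdot)$. By \eqref{eq:eigen}, the spaces $W_j$ are therefore orthogonal for this inner product too. Hence $P_k$ is also the orthogonal projection onto $V_k$ for $(\cdot,\cdot)$, and every set function $h$ satisfies
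\begin{equation}\label{eq:tail}
|h-P_kh|^2\le(Nh,h)/\lambda^2\,.
\end{equation}

We apply this to a smoothed version of $\mu$. Draw $q\in[0,1]$ with density $\lambda q^{\lambda-1}$, keep each element of $X$ independently with probability $q$, and let $h(X)$ be the expected value of $\mu$ on the resulting subset. Then $0\le h\le\mu\le1$. This smoothing maps $z_A$ to $\lambda z_A/(\lambda+|A|)$, so the difference $e=\mu-h$ equals $Dh/\lambda$.

Put $\phi(p)=\E_ph$. Since $\E_pz_A=p^{|A|}$, we have $\E_pDh=p\,\phi'(p)$. Together with $0\le e\le1$, this gives $\E_p[e^2]\le p\,\phi'(p)/\lambda$. Using \eqref{eq:tail} and \eqref{eq:N2}, we get
\[
|e|^2\le\frac1\lambda\int_0^1p\,\phi'(p)\,dp\,,\qquad
|h-P_kh|^2\le\int_0^1\frac{1-p}p\,\E_p[e^2]\,dp\le\frac1\lambda\int_0^1(1-p)\,\phi'(p)\,dp\,.
\]
The two bounds add up to $(\phi(1)-\phi(0))/\lambda\le1/\lambda$. Therefore
\[
|\mu-P_k\mu|^2\le|\mu-P_kh|^2\le2|e|^2+2|h-P_kh|^2\le2/\lambda\,.
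\]

For the second claim, let $w=\mu-P_k\mu$ and condition on the latent variable. The set $Z_p$ then contains each criterion independently with some probability $\pi(p)$, where $\pi$ is absolutely continuous, $\pi(0)=0$, $\pi(1)=1$ and $\pi'\ge\gamma$ almost everywhere. We keep the notation $\E_q$ for the expectation over a subset containing each criterion independently with probability $q$. Jensen's inequality applied to \eqref{eq:choquet} bounds the conditional expectation of $C_w(\vec u)^2$ by
\[
\int_0^1\E_{\pi(p)}[w^2]\,dp\le\frac1\gamma\int_0^1\E_{\pi(p)}[w^2]\,\pi'(p)\,dp=\frac{|w|^2}{\gamma}\,.\qedhere
\]
\end{proof}

Some restriction on the dependence is necessary, even if all marginals are uniform.

\begin{proposition}\label{prop:dependent}
Let $m$ be even. There is a distribution of $\vec u$ with uniform marginals such that, for each $k$, some capacity $\mu$ satisfies
\[
\inf_{v\in V_k}\E\big(C_\mu(\vec u)-C_v(\vec u)\big)^2\ge\frac1{12}\left(1-\binom m{m/2}^{-1}\sum_{j\le k}\binom mj\right).
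\]
For $k\le0.49\,m$, the right-hand side tends to $1/12$ as $m\to\infty$.
\end{proposition}

\begin{proof}
Let $R$ be a uniformly random subset of size $m/2$, and let $\xi$ be uniform on $[0,1/2]$ and independent of $R$. Put $u_i=1/2+\xi$ for $i\in R$, and $u_i=1/2-\xi$ otherwise. For any set function $w$,
\[
C_w(\vec u)=(1/2-\xi)\big(w(\emptyset)+w([m])\big)+2\xi\,w(R)\,.
\]
Conditioning on $\xi$ gives $\E\,C_w(\vec u)^2\ge\E[4\xi^2]\Var w(R)=\frac13\Var w(R)$.

Let $\mu$ be $0$ on sets of size below $m/2$ and $1$ on sets of size above $m/2$. On the sets of size $m/2$, choose its values in $\{0,1\}$ by independent fair coins. The restrictions of the elements of $V_k$ to these sets form a space that contains the constants and has dimension $d\le\sum_{j\le k}\binom mj$. The quantity $\inf_{v\in V_k}\Var(\mu-v)(R)$ is the mean squared distance of $\mu$ from this space. Its expectation over the coins is $\frac14\big(1-d/\binom m{m/2}\big)$, so some outcome attains at least this value.
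\end{proof}

\section{Complexity Reduction with Capacities}
\label{sec:reduction}

We return to independent uniform criteria. The set function $P_k\mu$ is in general not a capacity. To obtain a capacity, we discard all but a few criteria.

Both integrals can be treated at once. A \emph{monotone family} consists of set functions $f_p$, $p\in[0,1]$, such that $f_p(X)$ is non-decreasing in both $p$ and $X$, with $f_0(\emptyset)=0$ and $f_1([m])=1$. Its integral is
\[
F(\vec u)=\int_0^1f_p(Z_p)\,dp\,,
\]
a variant of the level-dependent Choquet integral of \cite{greco}. The choice $f_p=\mu$ gives $C_\mu$, and the choice $f_p(X)=\I(\mu(X)>1-p)$ gives $S_\mu$.

\subsection{Discarding Criteria}

We measure the importance of criterion $i$ by $\psi_i=\Cov(F,u_i)$. Put $g_i(p)=\E_p\,\partial_if_p\ge0$ and $\sigma=\sigma(p)=\sqrt{p(1-p)}$. The function $p\mapsto\E_pf_p$ is non-decreasing with values in $[0,1]$. By \eqref{eq:russo} and the monotonicity of $f_p(X)$ in $p$, its derivative is almost everywhere at least $\sum_ig_i(p)$. Also, $\Cov(\I(i\in Z_p),u_i)=\sigma^2/2$. It follows that
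\begin{equation}\label{eq:psi}
\int_0^1\sum_{i=1}^mg_i(p)\,dp\le1\,,\qquad
\psi_i=\frac12\int_0^1\sigma^2g_i(p)\,dp\ge0\,,\qquad
\sum_{i=1}^m\psi_i\le\frac18\,.
\end{equation}

\begin{lemma}\label{lem:junta}
Let $F$ be the integral of a monotone family, and let $0<\tau<1$. If $J\subseteq[m]$ contains every $i$ with $\psi_i>\tau$, then
\[
\big\|F-\E[F\mid\vec u_J]\big\|\le\frac{7}{\ln(1/\tau)}\,.
\]
\end{lemma}

The proof follows the scheme of Friedgut \cite{friedgut} at each level $p$. In addition, it uses the fact that terms of high degree at different levels are nearly uncorrelated, which is what yields the optimal rate.

\begin{proof}
For $0<p<1$, expand
\[
f_p(Z_p)=\sum_Ac_A(p)\,\chi_{A,p}\,,\qquad\chi_{A,p}=\prod_{i\in A}\frac{\I(i\in Z_p)-p}{\sigma}\,.
\]
For fixed $p$, the functions $\chi_{A,p}$ are orthonormal, and
\begin{equation}\label{eq:derivative}
\sigma\cdot\partial_if_p(Z_p)=\sum_{A\ni i}c_A(p)\,\chi_{A\setminus\{i\},p}\,.
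\end{equation}
Since $0\le\partial_if_p\le1$, this implies
\begin{equation}\label{eq:influence}
\sum_A|A|\,c_A(p)^2\le\sigma^2\sum_{i=1}^mg_i(p)\,.
\end{equation}

Let $s(p)=\ln(p/(1-p))$, so that $dp=\sigma^2\,ds$. For $p\le q$, the covariance of $\I(i\in Z_p)$ and $\I(i\in Z_q)$ is $p(1-q)$. Hence
\[
\langle\chi_{A,p},\chi_{B,q}\rangle=\I(A=B)\,\exp\big(-|A|\,|s(p)-s(q)|/2\big)\,.
\]
For $A\ne\emptyset$, the kernel $e^{-|A||s|/2}$ has integral $4/|A|$ over $\mathbb{R}$. By Young's convolution inequality in the variable $s$, every bounded measurable function $b$ therefore satisfies
\begin{equation}\label{eq:young}
\Big\|\int_0^1b(p)\,\chi_{A,p}\,dp\,\Big\|^2\le\frac4{|A|}\int_0^1\sigma^2\,b(p)^2\,dp\,.
\end{equation}

We have $F-\E[F\mid\vec u_J]=\sum_{A\not\subseteq J}\int_0^1c_A(p)\chi_{A,p}\,dp$. Put
\[
d(p)=\frac{\ln(1/\tau)}{4\ln(3/\sigma)}\,,
\]
and split this expression as $H+L$, where $H$ collects the pairs $(A,p)$ with $|A|>d(p)$ and $L$ the others. Terms belonging to different sets $A$ are orthogonal.

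For $H$, we combine \eqref{eq:young}, \eqref{eq:influence} and \eqref{eq:psi}:
\[
\|H\|^2\le\int_0^1\frac{4\sigma^2}{d(p)^2}\sum_A|A|\,c_A(p)^2\,dp\le\sup_{0<p<1}\frac{4\sigma^4}{d(p)^2}\,.
\]
The function $\sigma^2\ln(3/\sigma)$ is increasing on $(0,1/2]$, so $\|H\|\le2\ln6/\ln(1/\tau)\le4/\ln(1/\tau)$.

For $L$, we use hypercontractivity \cite[Theorem~10.21]{odonnell}: a linear combination $G$ of the functions $\chi_{A,p}$ with $|A|\le j$ satisfies $\|G\|_4\le\big(\sqrt3\,\min(p,1-p)^{-1/4}\big)^j\|G\|_2$. As $\min(p,1-p)\ge\sigma^2$, the factor is at most $(3/\sigma)^{j/2}$. By H\"older's inequality, the part of degree at most $j$ of any function of $Z_p$ then has $L^2$-norm at most $(3/\sigma)^{j/2}$ times the $L^{4/3}$-norm of that function. The $L^{4/3}$-norm of $\partial_if_p(Z_p)$ is at most $g_i(p)^{3/4}$. Thus, \eqref{eq:derivative} gives
\[
\Big(\sum_{A\ni i,\ |A|\le d(p)}c_A(p)^2\Big)^{1/2}
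\le\sigma\,(3/\sigma)^{(d(p)-1)/2}\,g_i(p)^{3/4}
\le\tau^{-1/8}\big(\sigma^2g_i(p)\big)^{3/4},
\]
where the sum is empty if $d(p)<1$. The inequalities of Minkowski and Jensen, together with \eqref{eq:psi}, now yield
\[
\|L\|^2\le\sum_{i\notin J}\sum_{A\ni i}\Big(\int_0^1\I\big(|A|\le d(p)\big)\,|c_A(p)|\,dp\Big)^2
\le\tau^{-1/4}\sum_{i\notin J}(2\psi_i)^{3/2}
\le\tau^{-1/4}\cdot\frac{\sqrt{2\tau}}4\le\tau^{1/4}.
\]
Finally, $\tau^{1/8}\le3/\ln(1/\tau)$, and the claim follows by the triangle inequality.
\end{proof}

\subsection{Constructing the Reduced Capacity}

The conditional expectation $\E[F\mid\vec u_J]$ is the integral of the monotone family
\[
f^J_p(X)=\E\,f_p\big((X\cap J)\cup(Z_p\setminus J)\big)\,,
\]
which depends only on $J$. This family varies with $p$, even when $F$ is a Choquet integral. We remove the dependence by estimating $p$ from the size of the level set.

\begin{lemma}\label{lem:level}
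Let $f$ be a monotone family that depends only on $J\neq\emptyset$, and let $F$ be its integral. Put $\hat p(X)=|X\cap J|/|J|$. Then $\nu(X)=f_{\hat p(X)}(X)$ is a capacity that depends only on $J$, and $\|F-C_\nu\|\le|J|^{-1/2}$.
\end{lemma}

\begin{proof}
Monotonicity and normalization of $\nu$ follow from those of $f$. Let $\Delta=\sup_p|\hat p(Z_p)-p|$. The Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{massart} states that $\Prob(\Delta>t)\le2e^{-2|J|t^2}$. Hence $\|\Delta\|\le|J|^{-1/2}$.

Put $h(p)=f_p(Z_p)$ on $[0,1]$, and extend $h$ by $0$ to the left and by $1$ to the right. Since $f$ is monotone in both arguments, $h(p-\Delta)\le\nu(Z_p)\le h(p+\Delta)$. Integration over $p\in[0,1]$ gives $F-\Delta\le C_\nu\le F+\Delta$.
\end{proof}

\begin{theorem}\label{thm:junta}
For independent uniform criteria, every capacity $\mu$ and every $k\ge2$, there are capacities $\nu$ and $\nu'$, each depending on at most $k$ criteria, such that
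\[
\|C_\mu-C_\nu\|\le\frac{12}{\ln k}\qquad\text{and}\qquad\|S_\mu-S_{\nu'}\|\le\frac{12}{\ln k}\,.
\]
\end{theorem}

\begin{proof}
If $m\le k$, take $\mu$ itself. Otherwise, let $F$ be the integral in question, and let $J$ consist of $k$ criteria with the largest values $\psi_i$. By \eqref{eq:psi}, Lemma~\ref{lem:junta} applies with $\tau=1/k$. Note that $k^{-1/2}\le1/\ln k$. For $F=C_\mu$, the claim follows by applying Lemma~\ref{lem:level} to $f^J$.

For $F=S_\mu$, we use the conditional median instead of the conditional mean. In this case, $f^J_p(Z_p)=\Prob(S_\mu>1-p\mid\vec u_J)$. Therefore
\[
M(\vec u)=\int_0^1\I\big(f^J_p(Z_p)\ge1/2\big)\,dp
\]
is a median of the conditional distribution of $S_\mu$ given $\vec u_J$. A median differs from the mean by at most one standard deviation, so
\[
\|S_\mu-M\|\le\sqrt2\,\big\|S_\mu-\E[S_\mu\mid\vec u_J]\big\|\le10/\ln k\,.
\]

Put $\nu'(X)=0$ if $X\cap J=\emptyset$, and $\nu'(X)=1$ if $J\subseteq X$. For all other $X$, let $\nu'(X)$ be the length of the interval $\{p\mid f^J_p(X)\ge1/2\}$. This defines a capacity that depends only on $J$. For each of these other $X$, the conditions $f^J_p(X)\ge1/2$ and $\nu'(X)>1-p$ are equivalent for all but at most one value of $p$. By \eqref{eq:sugeno}, $|M-S_{\nu'}|$ is thus at most the measure of the set of levels $p$ with $\hat p(Z_p)\in\{0,1\}$. Such levels lie within $\Delta$ of $0$ or $1$, with $\Delta$ as in the proof of Lemma~\ref{lem:level}. Hence $\|M-S_{\nu'}\|\le2k^{-1/2}\le2/\ln k$.
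\end{proof}

Lemma~\ref{lem:level} with $J=[m]$ also shows that a Sugeno integral on many criteria is close to a Choquet integral. Combining this with Theorem~\ref{thm:upper}, we find that the faster rate is available for Sugeno integrals too, once we leave the $k$-maxitive models.

\begin{corollary}
For independent uniform criteria, every capacity $\mu$ on $[m]$ and every $k\ge0$, there is a $k$-additive set function $v$ such that
\[
\|S_\mu-C_v\|\le\frac1{\sqrt m}+\frac1{2\sqrt{(k+1)(k+2)}}\,.
\]
\end{corollary}

\section{Learning a Choquet or Sugeno Integral}
\label{sec:learning}

Suppose we observe independent examples $(\vec u,y)$, where $\vec u$ is uniform on $[0,1]^m$, $y\in[0,1]$, and $\E[y\mid\vec u]=F(\vec u)$. This includes binary labels for which $F$ is the probability of the positive class. For an accuracy parameter $0<\varepsilon\le1/2$, put $\tau=e^{-1/\varepsilon}$ and $k=\lceil1/\varepsilon\rceil$. The learner proceeds in two steps:
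\begin{itemize}
\item It estimates each $\psi_i=\E[y(u_i-1/2)]$ by the empirical mean over $\lceil8\tau^{-2}\ln(2m/\varepsilon^2)\rceil$ examples. It keeps the set $J$ of the $\min(m,\lceil1/\tau\rceil)$ criteria with the largest estimates.
\item Let $K$ be the number of sets $A\subseteq J$ with $|A|\le k$. On $n=\lceil K^2/\varepsilon^4\rceil$ new examples, it fits a linear combination of the $K$ features $\min_{i\in A}u_i$ by unconstrained least squares. It returns this function, clipped to $[0,1]$, as $\hat F$.
\end{itemize}
Screening followed by a low-degree fit is the approach of O'Donnell and Servedio \cite{os} for monotone Boolean functions of small total influence; see Biau \cite{biau} for monotone regression on $\{0,1\}^m$ under an influence constraint. In our setting, no such condition on the capacity is needed.

\begin{theorem}\label{thm:learning}
In the above setting, let $m\ge2$ and let $\mu$ be any capacity. Suppose that $F=C_\mu$, or that $F=S_\mu$ and $m\ge\varepsilon^{-2}$. Then $\E\|\hat F-F\|^2=O(\varepsilon^2)$. The learner uses $2^{O(1/\varepsilon)}\log m+2^{O(1/\varepsilon^2)}$ examples and $2^{O(1/\varepsilon)}\,m\log m+2^{O(1/\varepsilon^2)}$ arithmetic operations. All implied constants are absolute.
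\end{theorem}

\begin{proof}
By Hoeffding's inequality and a union bound, all estimates are within $\tau/4$ of the true values with probability at least $1-\varepsilon^2$. The complementary event contributes at most $\varepsilon^2$ to the expected squared error, so assume the estimates are accurate. Then $J$ contains every $i$ with $\psi_i>\tau$. Otherwise, $J$ would consist of at least $1/\tau$ criteria of importance above $\tau/2$, contradicting \eqref{eq:psi}.

We claim that some capacity $\nu$ depending only on $J$ satisfies $\|F-C_\nu\|\le8\varepsilon$. If $J=[m]$, take $\nu=\mu$ in the Choquet case, and use Lemma~\ref{lem:level} in the Sugeno case. If $J\ne[m]$, then $|J|^{-1/2}\le e^{-1/(2\varepsilon)}\le\varepsilon$, and the claim follows from Lemmas~\ref{lem:junta} and~\ref{lem:level}. By Theorem~\ref{thm:upper}, applied with ground set $J$, the span of the $K$ features thus contains a function within $9\varepsilon$ of $F$.

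Condition on the first sample. By \cite[Theorem~11.3]{gyorfi}, for labels in $[0,1]$, clipped least squares over a linear space $\mathcal{G}$ of dimension $K$ has expected squared error at most
\[
O\big(K(1+\ln n)/n\big)+8\inf_{G\in\mathcal{G}}\|G-F\|^2 .
\]
Both terms are $O(\varepsilon^2)$. The resource bounds follow from $K\le(|J|+1)^k=2^{O(1/\varepsilon^2)}$, since the second step reads only the criteria in $J$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For independent uniform criteria, we have determined the worst-case error of low-order Choquet and Sugeno models up to constant factors. The order needed for a given accuracy is bounded independently of the number of criteria. It is linear in $1/\varepsilon$ for unconstrained $k$-additive models, and exponential in $1/\varepsilon$ for $k$-additive and $k$-maxitive capacities. Several questions remain:
\begin{itemize}
\item Theorem~\ref{thm:dependent} covers certain mixtures of identically distributed criteria, and Proposition~\ref{prop:dependent} rules out arbitrary dependence. We have not treated criteria with different marginal distributions, or ordinal scales with ties.
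\item Our errors are absolute errors on the utility scale. They say little about an integral whose standard deviation is already below the bound, and they control classification only outside a margin.
\item The constants in Theorem~\ref{thm:main} are not sharp, and the logarithmic upper bounds are informative only for very large $k$. The exact worst-case errors for $k=2$ and $k=3$ would be of practical interest.
\end{itemize}

\appendix

\section{Lower Bounds on the Approximation Error}
\label{app:lower}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, and let the criteria be independent and uniform.
\begin{enumerate}
\item[(a)] For $w=\max(4k,160)$, we have $\varepsilon_{\mathrm{set}}(k)\ge1/(82w)$.
\item[(b)] For $w=\max(\lceil4\log_2k\rceil,22)$, we have $\varepsilon_{\mathrm{add}}(k)\ge1/(82w)$. This bound holds even for approximation by arbitrary $k$-additive set functions with values in $[0,1]$.
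\item[(c)] For $w$ as in (b), we have $\varepsilon_{\mathrm{max}}(k)\ge1/(82w)$.
\end{enumerate}
\end{theorem}

All three parts use one test function. Part (b) combines symmetrization with Markov's inequality for polynomials, as in Nisan and Szegedy \cite{nisan}. Part (c) follows an idea of O'Donnell and Wimmer \cite{ow}, who showed that the dual of the tribes function is hard to approximate by disjunctive normal forms.

\begin{proof}
Let $n=2^w$ and $m=nw$, and partition $[m]$ into blocks $B_1,\dots,B_n$ of size $w$. Let $\mu(X)=1$ if $X$ contains a block, and $\mu(X)=0$ otherwise. Its Choquet integral is
\[
T(\vec u)=\max_{b\le n}\,\min_{i\in B_b}u_i\,.
\]
Let $I_b$ indicate that $u_i>1/2$ for all $i\in B_b$, and put $Y=\sum_b(I_b-1/n)$. The $I_b$ are independent with mean $1/n$, so $\E Y=0$ and $\|Y\|\le1$. For every bounded $G$,
\begin{equation}\label{eq:test}
\langle G,Y\rangle=\frac1n\sum_{b=1}^n\big(\E[G\mid I_b=1]-\E G\big)\,.
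\end{equation}

Conditioning on $I_b=1$ amounts to replacing $u_i$ by $(1+u_i)/2$ for $i\in B_b$. This cannot decrease $T$, and it forces $T\ge1/2$. Hence
\[
\langle T,Y\rangle\ge\E\max(1/2-T,0)=\int_0^{1/2}\big(1-(1-\theta)^w\big)^n\,d\theta\,.
\]
For $\theta\ge1/2-1/(2w)$, we have $(1-\theta)^w\le e/n$. Since $n\ge16$, the integrand is then at least $(1-e/n)^n\ge e^{-3}$. Consequently,
\begin{equation}\label{eq:TY}
\langle T,Y\rangle\ge\frac{e^{-3}}{2w}\ge\frac1{41w}\,.
\end{equation}

(a) Put $x_i=2\,\I(u_i>1/2)-1$. Then
\[
Y=2^{-w}\sum_{b=1}^n\ \sum_{\emptyset\ne A\subseteq B_b}\ \prod_{i\in A}x_i\,.
\]
Let $Y'$ be the part of this sum with $|A|\le k$. As $k\le w/4$, Hoeffding's inequality gives
\[
\|Y'\|^2=2^{-w}\sum_{j=1}^k\binom wj\le e^{-w/8}.
\]
The function $Y-Y'$ has norm at most $1$ and is orthogonal to every function of at most $k$ criteria. For $v\in V_k$, we therefore obtain
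\[
\|T-C_v\|\ge\langle T,Y-Y'\rangle\ge\frac1{41w}-e^{-w/16}\ge\frac1{82w}\,,
\]
where the last step uses $w\ge160$.

(b) Let $v\in V_k$ have values in $[0,1]$. For $t\in[0,1]$, generate the blocks of $\vec u$ independently: block $b$ is drawn conditionally on $I_b=1$ with probability $t$, and conditionally on $I_b=0$ otherwise. Let $Q(t)$ be the expectation of $C_v$ under this distribution. A minimum of at most $k$ criteria involves at most $k$ blocks, so $Q$ is a polynomial of degree at most $k$. By \eqref{eq:choquet}, it maps $[0,1]$ into $[0,1]$. Markov's inequality for polynomials gives $|Q'|\le k^2$ on $[0,1]$.

The value $t_0=1/n$ corresponds to the uniform distribution. The density of the distribution with parameter $t$ is
\[
\prod_{b=1}^n\Big(\frac t{t_0}\Big)^{I_b}\Big(\frac{1-t}{1-t_0}\Big)^{1-I_b},
\]
and its derivative at $t_0$ is $Y/(t_0(1-t_0))$. Thus $\langle C_v,Y\rangle=t_0(1-t_0)\,Q'(t_0)\le k^2/n$. By the choice of $w$, we have $k^2/n\le2^{-w/2}\le1/(82w)$. With \eqref{eq:TY}, this gives
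\[
\|T-C_v\|\ge\langle T-C_v,Y\rangle\ge\frac1{82w}\,.
\]

(c) Let $\mu^*(X)=1$ if $X$ meets every block, and $\mu^*(X)=0$ otherwise. Then
\[
S_{\mu^*}(\vec u)=\min_{b\le n}\,\max_{i\in B_b}u_i=1-T(\vec 1-\vec u)\,.
\]
Put $Y^*(\vec u)=Y(\vec 1-\vec u)$. By \eqref{eq:TY}, we have $\langle S_{\mu^*},Y^*\rangle\le-1/(41w)$.

Let $\nu$ be a $k$-maxitive capacity, and let $\vec u^{(b)}$ be obtained from $\vec u$ by halving the coordinates in $B_b$. The reflected form of \eqref{eq:test} reads
\[
\langle S_\nu,Y^*\rangle=\frac1n\,\E\sum_{b=1}^n\big(S_\nu(\vec u^{(b)})-S_\nu(\vec u)\big)\,.
\]
For each $\vec u$, the maximum defining $S_\nu(\vec u)$ is attained at a set $A$ with $|A|\le k$. If $B_b$ does not meet $A$, then $S_\nu(\vec u^{(b)})\ge S_\nu(\vec u)$. At most $k$ blocks meet $A$, and each of them contributes at least $-1$ to the sum. Hence $\langle S_\nu,Y^*\rangle\ge-k/n\ge-1/(82w)$, and
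\[
\|S_\nu-S_{\mu^*}\|\ge\langle S_\nu-S_{\mu^*},Y^*\rangle\ge\frac1{82w}\,.\qedhere
\]
\end{proof}

\end{document}
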